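# Learning Residual Automata in Time Polynomial in the Number of Locally Prime Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

We present LP\*, an algorithm that learns the canonical residual finite-state automaton (RFSA) of a regular language from membership and equivalence queries, with arbitrary counterexamples. The bounds known for the algorithm NL\* depend on the size n of the minimal DFA. Ours depend instead on the number g of *locally prime* residuals, defined with respect to a fixed order on the alphabet Σ. This number lies between the size of the canonical RFSA and n. LP\* asks O(|Σ|g² log m) queries, where m bounds the length of counterexamples, and runs in time polynomial in g, |Σ| and m. We give languages for which the minimal DFA, the minimal DFA of the reversal and the smallest multiplicity automaton are all exponential in g. Over three or more letters, our query bound is optimal in terms of g up to the factor log m. A combination of LP\* with a DFA learner achieves the bounds of Rivest and Schapire with n replaced by min{n, |Σ|g²}.

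## 1 Introduction

Automata learning builds a model of a system from observations of its behaviour. In the setting of [Angluin, 1987], a learner may ask whether a word belongs to an unknown regular language L, and whether a proposed automaton accepts L. The minimal deterministic automaton (DFA), with n states, can then be learned with n equivalence queries and O(|Σ|n² + n log m) membership queries, where m bounds the length of counterexamples [Rivest and Schapire, 1993].

Non-deterministic automata (NFA) can be exponentially smaller, but under cryptographic assumptions they cannot be learned in time polynomial in their size [Angluin and Kharitonov, 1995]. Residual finite-state automata (RFSA) lie between the two classes [Denis et al., 2002]. They have a canonical form and can still be exponentially smaller than DFA.

The main theorem of [Bollig et al., 2009] states that their algorithm NL\* learns the canonical RFSA with O(n²) equivalence queries and O(m|Σ|n³) membership queries. The second bound was lowered to O(|Σ|n³ + n³ log m) in [Chubachi et al., 2019, Table 1]. Kasprzik [2010] pointed out that better worst-case bounds come from first learning a DFA, for L or for its reversal, and then converting it. One can also learn L as a multiplicity automaton, at a cost polynomial in the rank of its Hankel matrix [Beimel et al., 2000]. None of these guarantees, nor that of the earlier NFA learner of [Yokomori, 1994], improves when many residuals are unions of others. Yet that is the property which makes RFSA small.

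In this paper, we prove a bound that does improve in this situation. Roughly, a residual is *locally prime* if it is reached by a word along which no residual is a union of residuals of nearby smaller words. If there are g such residuals and the canonical RFSA has k states, then k ≤ g ≤ n. Our algorithm LP\* learns the canonical RFSA of every regular language without knowing g. With μ = min{n, |Σ|g²}, the bounds compare as follows.

| Learner | Equivalence queries | Membership queries |
|---|---|---|
| NL\* | O(n²) | O(m∣Σ∣n³) |
| Chubachi et al. | O(n²) | O(∣Σ∣n³ + n³ log m) |
| DFA learning and conversion | O(n) | O(∣Σ∣n² + n log m) |
| LP\* (Theorem 2) | O(∣Σ∣g²) | O(∣Σ∣g² log m) |
| Combination (Corollary 1) | O(μ) | O(∣Σ∣μ² + μ log m) |

The last row is never asymptotically worse than any of the first three. When g is close to n, it only matches the third, but the gain can be exponential. To show this, we describe a syntactic class of NFA that contains all DFA and is learned in time polynomial in the size of the NFA. It can be exponentially more succinct than DFA, reversed DFA and multiplicity automata at once. We also prove lower bounds in terms of g.

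Several ingredients come from earlier work.

- Deleting a transition that is blamed for a counterexample is the contradiction backtracking used by Yokomori.
- The binary search is due to Rivest and Schapire, and its version for sets of states to Chubachi et al.
- Our consistency condition adapts that of NL\*.
- Ordering access words length-lexicographically is familiar from the offline learner DeLeTe2 [Denis et al., 2004].

The new parts are the parameter g, and a procedure that finds a new locally prime residual from any positive counterexample at small amortized cost.

## 2 Preliminaries

Let Σ be a finite alphabet with a fixed linear order. For words, u < v means that u is shorter than v, or that they have equal length and u is lexicographically smaller. Note that u < v implies uw < vw. An NFA is written (Q, Q₀, F, δ), and L_q is the language accepted from state q.

Throughout, L is a non-empty regular language. The empty language can be recognized with one equivalence query.

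**Residual Finite-State Automata.** The *residual* of a word u is R(u) = u⁻¹L = {v | uv ∈ L}. There are n residuals. A residual is *composed* if it is a union of other residuals, and *prime* otherwise. Unions may be empty, so ∅ is never prime. We write k for the number of primes.

**Definition 1 (Saturated Automaton)** For a set Q of residuals, S(Q) is the NFA with state set Q in which K is initial iff K ⊆ L, K is final iff ε ∈ K, and K′ ∈ δ(K, a) iff K′ ⊆ a⁻¹K.

An *RFSA* is an NFA each of whose states accepts a residual of the language of the NFA. If Q is the set of primes, then S(Q) is an RFSA accepting L, called the *canonical RFSA* [Denis et al., 2002].

**The Learning Model.** A *membership query* asks whether a word is in L. An *equivalence query* submits an NFA H. If L(H) ≠ L, the teacher returns a counterexample of its choice, which is *positive* if it belongs to L and *negative* otherwise. We let m ≥ 2 bound the length of the counterexamples returned.

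Equivalence queries can be used to recognize composed residuals.

**Lemma 1** Let Q be a set of residuals containing all primes, and let K ∈ Q. Then S(Q∖{K}) accepts L iff K is composed.

**Proof:** By induction on words, a state of a saturated automaton accepts only words that it contains, and every state reached on u is a subset of R(u). In particular, only words of L are accepted.

If K is composed, then S(Q∖{K}) contains the canonical RFSA, so it accepts L. Let K = R(u) be prime. If S(Q∖{K}) accepts uv, then v lies in a residual strictly contained in K. Some v ∈ K lies in no such residual, and for this v the word uv ∈ L is rejected. □

## 3 Learning with Locally Prime Residuals

Primality compares a residual with all other residuals, including those that the learner has not yet been able to reach. We replace it by a comparison with words that the learner always has at hand.

**Definition 2 (Locally Prime Residuals)** A *neighbour* of u is a word y < u such that y = ε, or y = xa for a letter a and a proper prefix x of u. The word u is *irredundant* if R(u) is not a union of residuals of neighbours of u. A residual is *locally prime* if it equals R(u) for a word u all of whose prefixes, including u, are irredundant. We write g for the number of locally prime residuals.

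In particular, all proper prefixes of u are neighbours of u. The word ε is irredundant because L ≠ ∅.

**Lemma 2** Every prime is locally prime. Hence k ≤ g ≤ n.

**Proof:** Let u be the least word whose residual is a given prime. Suppose that u = xv and R(x) = ⋃ᵢ R(yᵢ) with all yᵢ < x. Then R(u) = ⋃ᵢ R(yᵢv). By primality, R(u) = R(yᵢv) for some i. Since yᵢv < u, this contradicts the choice of u. □

**From Witnesses to RFSA.** The learner keeps a finite prefix-closed set U containing ε, and knows which words of U are in L. Let X = {ε} ∪ UΣ, so that U ⊆ X. Instead of a full observation table, it stores at most one word for each pair in U × X.

**Definition 3 (Open and Refuted Pairs)** A pair (u, x) ∈ U × X is *refuted* if the learner has stored a *witness* z(u, x) ∈ R(u)∖R(x). Otherwise it is *open*, and we write u ⪯ x.

Pairs are open when they are created, and a refuted pair stays refuted. A pair with R(u) ⊆ R(x) cannot be refuted. In particular, u ⪯ u always holds.

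**Definition 4 (Hypothesis)** The *hypothesis* is the NFA H = (U, Q₀, U ∩ L, δ) with Q₀ = {y ∈ U | y ⪯ ε} and δ(u, a) = {y ∈ U | y ⪯ ua}.

**Definition 5 (Consistency)** The relation ⪯ is *consistent* if, for all u, u′ ∈ U with u ⪯ u′,

1. u ∈ L implies u′ ∈ L, and
2. δ(u, a) ⊆ δ(u′, a) for every a ∈ Σ.

**Lemma 3** If ⪯ is not consistent, then an open pair can be refuted with at most one membership query.

**Proof:** If condition 1 fails, then ε is a witness for (u, u′). If condition 2 fails, there is a y ⪯ ua such that (y, u′a) has a witness z. Ask whether uaz ∈ L. If so, az is a witness for (u, u′). If not, z is a witness for (y, ua). □

**Theorem 1** Let ⪯ be consistent. Then H is an RFSA. If moreover L(H) = L, then every prime is the residual of a word in U, and for all (u, x) ∈ U × X we have u ⪯ x iff R(u) ⊆ R(x).

**Proof:** We first show that

δ(Q₀, x) = {y ∈ U | y ⪯ x} for all x ∈ X.  (1)

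For x = ε, this is the definition of Q₀. Let x = ua with u ∈ U. By induction, δ(Q₀, x) is the union of the sets δ(y, a) over y ⪯ u. One of these sets is δ(u, a), and it contains the others by consistency. This proves (1).

For y, u ∈ U with y ⪯ u, the two consistency conditions give L_y ⊆ L_u. Together with (1) and u ⪯ u, this yields u⁻¹L(H) = L_u. So H is an RFSA.

Now let L(H) = L, so that L_u = R(u) for all u ∈ U. Every residual R(w) is the union of the languages R(u) with u ∈ δ(Q₀, w). A prime must therefore equal one of them. By (1), the same identity shows that u ⪯ x implies R(u) ⊆ R(x). The converse always holds. □

**Treating Counterexamples.** For a counterexample w = a₁…a_ℓ, let vᵢ be the suffix that remains after the first i letters. Thus v₀ = w and v_ℓ = ε.

**Lemma 4** Given a negative counterexample, an open pair can be refuted with O(log m) membership queries.

**Proof:** Let y₀, …, y_ℓ be an accepting run of H on w. If y₀w ∈ L, then w is a witness for the open pair (y₀, ε).

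Otherwise y₀v₀ ∉ L, whereas y_ℓv_ℓ ∈ L. Binary search finds an i with yᵢ₋₁vᵢ₋₁ ∉ L and yᵢvᵢ ∈ L. Then vᵢ is a witness for (yᵢ, yᵢ₋₁aᵢ). This pair was open, since the run uses the corresponding transition. □

A positive counterexample shows that a state is missing.

**Definition 6 (Gap)** A *gap* is a pair (x, v) ∈ X × Σ\* such that xv ∈ L, but uv ∉ L for all u ⪯ x.

**Lemma 5** Given a positive counterexample, a gap can be found with O(|U| log m) membership queries.

**Proof:** Let Sᵢ = δ(Q₀, a₁…aᵢ), and call i *good* if uvᵢ ∈ L for some u ∈ Sᵢ. Testing this takes at most |U| queries. The index 0 is good because ε ∈ Q₀. The index ℓ is not good because H rejects w.

By binary search, find an i such that i−1 is good and i is not. Take u ∈ Sᵢ₋₁ with uaᵢvᵢ ∈ L. Every y ⪯ uaᵢ belongs to Sᵢ, so (uaᵢ, vᵢ) is a gap. □

The word x of a gap need not be irredundant, so adding it to U could lead the learner into the composed part of the minimal DFA. We therefore look for a smaller word that has a gap with the same suffix.

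Testing each candidate against all witnesses stored for x would cost up to |U| queries per candidate. The following procedure chooses the witness so that each test either disposes of the candidate or refutes an open pair.

```
Procedure LOWER(x, v)                          // (x, v) is a gap
  ask whether yv ∈ L, for all y ∈ X
  P := {u ∈ U | uv ∈ L}
  Y := {y ∈ X | y < x and yv ∈ L}
  FOR each y ∈ Y, in decreasing order
      excluded := false
      WHILE not excluded and there is u ∈ P with u ⪯ y
          z := z(u, x)
          IF yz ∈ L THEN excluded := true
          ELSE refute (u, y) with witness z
      IF not excluded THEN x := y
  RETURN x
```

**Lemma 6** LOWER returns an irredundant word x ∈ UΣ whose residual differs from those of all words in U. It asks at most 2|X| + r membership queries, where r is the number of pairs that it refutes.

**Proof:** The pair (x, v) is a gap throughout. Indeed, refutations preserve gaps, and x is replaced by y only if yv ∈ L and no u ∈ P satisfies u ⪯ y. Hence (u, x) is refuted for every u ∈ P, and the word z(u, x) used by the procedure exists. It lies in R(u), so it is a valid witness for (u, y) when yz ∉ L.

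Now let x be the returned word, and let u ∈ U. If u ∉ P, then v distinguishes R(u) from R(x). If u ∈ P, then z(u, x) does. So R(x) is new, and x ∈ X∖U ⊆ UΣ.

Consider any y ∈ X with y < x and v ∈ R(y). It was processed after x had received its final value, and it was excluded. Thus R(y) contains a witness z(u, x), which is not in R(x). It follows that v ∈ R(x) lies in no residual R(y) ⊆ R(x) with y ∈ X and y < x. All neighbours of x belong to X, because all proper prefixes of x belong to U. Hence x is irredundant.

The first line asks |X| queries. Every later query either refutes an open pair or excludes a word y, and each y is excluded at most once. □

**The Algorithm.** Algorithm 1 puts these steps together. Whenever a word enters U, one membership query determines whether it is final.

```
Algorithm 1  LP*
  U := {ε}, with all pairs open
  LOOP
      WHILE ⪯ is not consistent, refute a pair           // Lemma 3
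      ask an equivalence query for H
      IF the answer is yes THEN leave the loop
      IF the counterexample is negative THEN
          refute a pair                                  // Lemma 4
      ELSE
          find a gap (x, v)                              // Lemma 5
          add LOWER(x, v) to U, with all new pairs open
  FOR each u ∈ U
      ask an equivalence query for H with only u removed
      mark u if the answer is yes
  RETURN H with all marked states removed
```

We can now state the main result.

**Theorem 2** Let L be a non-empty regular language with g locally prime residuals. For every choice of counterexamples of length at most m, LP\* returns the canonical RFSA of L after at most |Σ|g² + 3g equivalence queries and O(|Σ|g² log m) membership queries. It runs in time polynomial in g, |Σ| and m. All submitted automata have at most g states, and those submitted in the main loop are RFSA.

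**Proof:** By Lemma 6, the set U remains prefix-closed and consists of irredundant words with pairwise distinct residuals. These residuals are locally prime, so |U| ≤ g. Hence there are at most g − 1 positive counterexamples. Moreover, at most g(|Σ|g + 1) pairs are ever created.

Every consistency repair and every negative counterexample refutes an open pair. So the main loop terminates, after at most g(|Σ|g + 1) + g equivalence queries.

At that point ⪯ is consistent and L(H) = L. By Theorem 1, H is isomorphic to S(Q) for the set Q = {R(u) | u ∈ U}, which contains all primes. By Lemma 1, the final loop marks exactly the composed residuals, using at most g further equivalence queries. The output is thus the canonical RFSA.

By Lemmas 3, 4 and 6, each refutation accounts for O(log m) membership queries. By Lemmas 5 and 6, each extension of U accounts for O(g log m + |Σ|g) further ones. The total is O(|Σ|g² log m).

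Words of U have length less than g. A new witness is ε, a suffix of a counterexample, or an earlier witness with at most one letter prepended. Its length is therefore at most m + g(|Σ|g + 1). Each step takes time polynomial in the size of the stored data and in m. □

The next corollary gives a single learner whose two bounds are both at least as good as those obtained through the minimal DFA.

**Corollary 1** Let μ = min{n, |Σ|g²}. The canonical RFSA can be learned with O(μ) equivalence queries and O(|Σ|μ² + μ log m) membership queries, in time polynomial in μ, |Σ| and m.

**Proof:** The algorithm of [Rivest and Schapire, 1993] finds the minimal DFA with at most n equivalence queries. It asks O(|Σ|n²) membership queries, plus those of one binary search per counterexample. From the DFA, compute all inclusions between residuals by the product construction, and apply Lemma 1 to each residual. This yields the canonical RFSA after n more equivalence queries.

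Run this learner and LP\* side by side, in phases j = 1, 2, 4, …. In phase j, resume each learner until its next query would take its totals beyond Cj equivalence queries or C(|Σ|j² + j log m′) membership queries. Here C is a sufficiently large constant, and m′ is the maximum of 2 and the lengths of the counterexamples seen so far. Stop when either learner finishes.

If j ≥ n, the first learner finishes within its budget. If j ≥ |Σ|g², then LP\* does. So the last phase has j < 2μ, which gives the query bounds. The work of each learner is polynomial in |Σ|, m and the number of queries that it has asked. □

**A Sample Run.** Let Σ = {a, b} with b < a, and let L = Σ\*aΣ², the example of [Bollig et al., 2009]. Suppose that the teacher returns aaa for as long as it can.

The first gap is (a, aa), and a enters U. The second is (aa, a). The word aa is redundant, as R(aa) = R(a) ∪ R(ab), and LOWER replaces it by ab. The third gap is (aba, ε), and LOWER returns abb.

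Now U = {ε, a, ab, abb} represents the four primes, although no counterexample has contained the letter b. The rest of the main loop only removes transitions and initial states.

**Other Neighbourhoods.** If polynomial bounds suffice, the neighbours of Definition 2 can be replaced by other ways of simplifying a word. The descent used below follows the idea of Angluin's learner for monotone DNF [Angluin, 1988].

A *simplifier* is a polynomial-time computable map N that assigns to each word u a set of words no longer than u. We require that every sequence u₀, u₁, … with uᵢ₊₁ ∈ N(uᵢ) has length bounded by a fixed polynomial in |u₀| and |Σ|. Call u *N-irredundant* if R(u) is not a union of residuals of words in N(u). Let g_N ≤ n be the number of residuals of N-irredundant words.

**Theorem 3** For every simplifier N, the canonical RFSA can be learned in time polynomial in g_N, |Σ| and m.

**Proof:** We change only the treatment of a gap (x, v). Fix the set Z = {z(u, x) | u ∈ U, uv ∈ L}, and call a word y *suitable* if v ∈ R(y) and R(y) ∩ Z = ∅. The word x is suitable, and no word of U is. While N(x) contains a suitable word, replace x by it. Then add all prefixes of x to U.

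For the final x, every y ∈ N(x) has v ∉ R(y) or R(y) ⊈ R(x). So x is N-irredundant. Its residual is new because x is suitable. Hence U is extended at most g_N times. The j-th extension adds prefixes of a word of length at most j, so |U| ≤ 1 + g_N².

Lemmas 3–5 and Theorem 1 do not require the words of U to have distinct residuals. The main loop therefore ends in polynomial time, as in Theorem 2. By Theorem 1, ⪯ then coincides with inclusion of residuals. We keep one word for each residual and apply Lemma 1. □

As an application, take a finite set of patterns, made of letters other than the least letter b and of wildcards that match any one letter. Let L consist of the words that contain a match. Let N(u) contain the words obtained by deleting the first letter of u, or by changing one letter other than b into b. Both steps can only shrink the residual.

Call a word *basic* if it is a prefix of a pattern with every wildcard replaced by b. Suppose that u ∉ L is not basic, and let uv ∈ L. The part of a match that lies within u, possibly empty, determines a basic word c with cv ∈ L. This c is obtained from u in one or more steps. The result y of the first step satisfies v ∈ R(y) ⊆ R(u). As v ∈ R(u) was arbitrary, u is not N-irredundant.

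All words of L have the residual Σ\*, which is also the residual of a basic word. So g_N is at most one more than the total length of the patterns.

## 4 Succinctness and Lower Bounds

We now examine how much is gained by replacing n with g, and how far Theorem 2 is from optimal.

**Locally Branching Automata.** Consider an NFA with a single initial state q₀. Its *skeleton* consists of the transitions with |δ(q, a)| = 1. A state p *dominates* q if every skeleton path from q₀ to q visits p. In particular, q₀ and q dominate q.

**Definition 7 (Locally Branching NFA)** The NFA is *locally branching* if, whenever |δ(q, a)| ≥ 2, every q′ ∈ δ(q, a) satisfies one of the following conditions:

1. q′ dominates q;
2. δ(p, c) = {q′} for some letter c and some p ≠ q that dominates q;
3. δ(q, c) = {q′} for some letter c < a.

Every DFA is locally branching. Condition 1 allows a non-deterministic return to any states that the skeleton must already have visited. Only condition 3 depends on the order of the letters.

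**Theorem 4** If L is accepted by a locally branching NFA with s states, then g ≤ s. Hence LP\* learns L with O(|Σ|s² log m) queries, in time polynomial in s, |Σ| and m.

**Proof:** We show by induction that a word u whose prefixes are all irredundant labels a skeleton path from q₀. Its residual is then L_q, where q is the last state of the path, and g ≤ s follows.

Let u lead to q in the skeleton, and suppose that |δ(q, a)| ≠ 1. The residual R(ua) is the possibly empty union of the languages L_{q′} with q′ ∈ δ(q, a). In the three cases of Definition 7, L_{q′} is respectively the residual of

- a prefix of u,
- a word xc where x is a proper prefix of u, or
- a word uc with c < a.

All these words are neighbours of ua. So ua is not irredundant. □

The following family shows that Theorem 4 does not follow from the bounds recalled in the introduction.

**Theorem 5** For every t ≥ 1, there is a language over three letters with g ≤ t + 2 under every order of the alphabet, such that

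- its minimal DFA and the minimal DFA of its reversal have at least 2ᵗ states, and
- every multiplicity automaton for its characteristic function, over any field, has at least 2ᵗ − 1 states.

**Proof:** Take states 0, …, t and f, where 0 is initial and f is final. The state f loops on every letter. The remaining transitions are

- δ(i, a) = {i, 0} for 0 ≤ i ≤ t,
- δ(i, b) = {i+1} for i < t, and δ(t, b) = ∅,
- δ(i, c) = {i} for i < t, and δ(t, c) = {f}.

This NFA is locally branching by condition 1, so g ≤ t + 2.

For I, J ⊆ {1, …, t}, let x_I consist of t blocks, the i-th being ba if i ∈ I and b otherwise. Define y_J likewise, with bc in place of ba. Reading x_I leads to the set {t} ∪ {t − i | i ∈ I}. On y_J, the run from t dies immediately. The run from t − i reaches t on the b of the i-th block, and it accepts iff i ∈ J. Thus x_I y_J is accepted iff I ∩ J ≠ ∅.

This submatrix of the Hankel matrix has 2ᵗ distinct rows and 2ᵗ distinct columns, which proves the first claim. It is the all-ones matrix minus the disjointness matrix. The latter is the t-th tensor power of the matrix with rows (1, 1) and (1, 0), and so is invertible over every field. The rank of the submatrix is therefore at least 2ᵗ − 1. A multiplicity automaton has at least as many states as the rank of its Hankel matrix. □

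On this family, LP\* asks O(t² log m) queries, while the bounds in terms of n, of the reversal and of the rank are exponential in t.

**Lower Bounds.** The next two bounds allow arbitrary languages as hypotheses and unlimited computation. The first shows that Ω(|Σ|g²) queries are necessary. It is a VC-dimension argument in the manner of [Maass and Turán, 1992].

**Theorem 6** Let |Σ| ≥ 3, s ≥ 1 and D = (|Σ| − 2)s². There are 2ᴰ languages with g ≤ 2s, and a teacher, such that every randomized learner asking at most D/10 queries identifies a uniformly chosen one of these languages with probability at most 2^(−2D/5).

**Proof:** Take states 0, …, 2s − 1, with 0 initial and final. A letter c increments the state and a letter e decrements it, where possible. For j ≥ s and each other letter σ, let δ(j, σ) be an arbitrary subset of {0, …, s − 1}. There are no further transitions.

No transition raises the state by more than one, so i dominates j whenever i ≤ j. By Theorem 4, g ≤ 2s. The D *test words* cʲσeⁱ, with 0 ≤ i < s ≤ j < 2s, can be labelled in all 2ᴰ ways, since cʲσeⁱ is accepted iff i ∈ δ(j, σ).

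Number the test words, and let the teacher return the first one on which the hypothesis is wrong. It only helps the learner if we stop and declare success as soon as a hypothesis, or the output, is right on all test words.

Fix the learner's random choices and put q = ⌊D/10⌋. Call the index of a counterexample a *record* if it exceeds all earlier ones. The labels of all test words up to the latest record are known from the earlier answers. So it can be predicted whether a hypothesis will receive a counterexample that is not a record, and if so, which one.

Consequently, the run is determined by the membership answers and the set of records. The number of runs is at most

$$2^q\sum_{i\le q}\binom{D}{i}\;\le\;2^{0.1D}\cdot 2^{0.47D},$$

by the entropy bound for binomial sums. Each run succeeds for at most one of the 2ᴰ targets. Averaging over the random choices completes the proof. □

For DFA, linearly many equivalence queries suffice. In terms of g, a deterministic learner with polynomially many queries needs almost quadratically many. The proof hides many independent keys, as do the lower bounds for DFA in [Balcázar et al., 1994].

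**Theorem 7** Let |Σ| ≥ 4 and 2 ≤ d ≤ s. Consider a deterministic learner for the languages with g ≤ 6s + 1 that asks at most 2ᵈ − 2 queries as long as it has seen no counterexample longer than 6s. In the worst case, it asks at least (|Σ| − 1)s²/(2d) equivalence queries.

**Proof:** Let 0, 1, c, e be letters. A bit β acts on x ∈ {0,1}ᵈ by x·β = (x₂, …, x_d, x₁ ⊕ β). Put

K_x = {ye | y ∈ {0,1}\*, x·y ≠ 0ᵈ}.

Each y acts as a permutation, so ye ∉ K_x for exactly one x. In particular, xe ∉ K_x.

Let B(i, β) consist of the words ye for which the bit that starts at position i with value β has value 1 after y has acted. Then K_x = ⋃ᵢ B(i, xᵢ). Every non-empty residual of a language B(i, β) is another such language or {ε}.

Put G = ⌊s/d⌋ and M = 2dG, so that s ≤ M ≤ 2s. List the languages cˡB(i, β) with 0 ≤ l < G as P₀, …, P_{M−1}. A *slot* is a triple (j, σ, l) with M ≤ j < 2M, σ ≠ c and 0 ≤ l < G. There are M(|Σ| − 1)G ≥ (|Σ| − 1)s²/(2d) slots. Give each slot a key x(j, σ, l) ∈ {0,1}ᵈ, and let

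$$L=\bigcup_{j<M}c^j\,0\,P_j\;\cup\;\bigcup_{(j,\sigma,l)}c^j\sigma c^l K_{x(j,\sigma,l)} .$$

For j ≥ M and σ ≠ c, the residual of cʲσ is a union of languages Pᵢ = R(cⁱ0), and the words cⁱ0 with i < M are neighbours of cʲσ. So a locally prime residual is R(cʲ) with j < 2M, some Pᵢ, or {ε}. Hence g ≤ 3M + 1 ≤ 6s + 1.

The membership of a word either does not depend on the keys, or says that one particular key differs from one particular value. The adversary keeps a set of candidates for every key that it has not yet fixed.

- On a membership query that concerns an unfixed key, it answers yes and discards the value concerned. All other membership answers are already determined.
- On an equivalence query, it picks an unfixed slot (j, σ, l) and a candidate x, and returns w = cʲσcˡxe. If the hypothesis accepts w, it fixes the key to x. Otherwise it discards x.

In both cases of the second rule, w is a valid counterexample, and |w| ≤ 2M + G + d ≤ 6s.

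Each query discards at most one candidate. After at most 2ᵈ − 2 queries, every unfixed key thus still has two candidates, and the learner cannot have identified L unless all keys are fixed. Keys are fixed only by equivalence queries, at most one per query. □

For a fixed alphabet with at least four letters and a deterministic polynomial-time learner, we may take d = O(log s). Such a learner therefore needs Ω(g²/log g) equivalence queries, whereas LP\* asks O(g²).

## 5 Future Work

A factor log m separates Theorems 2 and 6, and we do not know whether a polynomial-time learner can avoid it. Our bounds are in terms of g, and we do not obtain a polynomial bound in k alone. The value of g may also depend on the order of the letters. For a fixed alphabet, all orders can be run side by side at the price of a constant factor, but for large alphabets it is open how to find a good order efficiently. Finally, LP\* has not been implemented, and it remains to be measured how close g is to k on languages that arise in verification.
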